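# An Optimal-Size Index for Targeted Influence Maximization under Range Selection on Random Attributes

Claude

*Autonomous unpublished manuscript*

In Multidimensional Selection based Targeted Influence Maximization (MSTIM), a range query on node attributes selects the targets, and $k$ seeds must be found to influence them. The index of Jing and Liu stores reverse reachable samples and recomputes the seeds for each query. We ask how many bits an index really needs. The question is answered for a fixed number $d$ of attributes that are uniform and independent of each other and of the network, as in their experiments. For every $n$-node independent cascade network, every budget $k$ given in advance and every fixed $\epsilon>0$, we build an index of $O(n\log^d(2n/k))$ bits in expectation. With high probability it answers all range queries with ratio $1-1/e-\epsilon$ in $O(k+\log n)$ time, reading the attribute table but never the network. Conversely, when $n/k$ exceeds a constant, every constant ratio requires $\Omega(n\log^d(n/k))$ bits on some network. The construction extends to attributes that depend on the network, provided that their joint density satisfies a flatness condition, at a cost polynomial in the flatness parameter.

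**Keywords:** targeted influence maximization, multidimensional selection, index, space lower bound, smoothed analysis

## 1 INTRODUCTION

Influence maximization looks for $k$ seeds from which a cascade reaches as many nodes as possible. An advertiser usually cares about a particular audience, and Jing and Liu [1] propose to describe it by ranges of attributes such as age and income. Their index caches the results of earlier selections together with reverse reachable (RR) samples.

Two costs remain. First, one RR sample can contain a constant fraction of the network, so the index can have quadratic size. Second, each query visits every selected node and runs the greedy algorithm again. Both costs would disappear if one could cache the seed sets themselves and serve a query with the seeds of a slightly larger one. However, there can be $\Theta(n^{2d})$ different selections, and similar selections need not have similar solutions.

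**Example 1.** Let $k=1$. The best seed for the query $20\le age\le 40$ may be a user whose followers are all 40 years old. The query $20\le age\le 39$ selects almost the same audience, but the cached seed is useless for it.

Under random attributes this accident is unlikely for one given query. An index, however, must serve all queries, including those chosen after the attributes have been seen. Our approach is to repair each accident by cutting the cached range and solving again. The solver knows which nodes lie in a range but not where they lie in it. As a result, the repairs die out like a subcritical branching process, whatever the network is.

The contributions are as follows. Throughout, $d$ is fixed.

1. For independent uniform attributes and sufficiently large $n/k$, every constant ratio requires $\Omega(n\log^d(n/k))$ bits on some network. This holds even if each query may read $k(n/k)^\gamma$ incoming edges, for a constant $\gamma>0$ (Theorem 1).
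2. Independence from the network is not enough for a small index. In a sufficiently large constant dimension, attributes that are correlated with each other can force $\Omega(n(n/k)^\gamma)$ bits (Theorem 2).
3. For $\kappa$-flat attributes, we give an index of expected size $O(\kappa^{3d}\epsilon^{-2d}\,n\log^d(2\kappa n/k))$ bits. With high probability it has ratio $1-1/e-\epsilon$ and query time $O(k+\log n)$ on all queries (Theorem 3). Uniform attributes have $\kappa=1$, so this matches Theorem 1 for fixed $\epsilon$.
4. For $\kappa$-flat attributes and queries of at least constant volume, the expected number of stored seed sets is bounded independently of $n$, $k$ and the network (Corollary 2).

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 proves the lower bounds. Section 5 describes the sampling based solver, Section 6 builds the index, and Section 7 concludes.

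## 2 RELATED WORK

Kempe, Kleinberg and Tardos [2] formulated influence maximization and obtained the ratio $1-1/e-\epsilon$. Reverse sampling is due to Borgs et al. [3] and was refined in [4]. Recent algorithms run in nearly or almost linear time for every budget [5, 6]. These bounds concern one instance solved from scratch.

Indexes have been developed for keyword targets [7], arbitrary target sets [8] and geographic regions [9]. The idea of precomputing seeds for some queries and reusing them for others appears in [9–11]. The closest work is [1], from which we take the problem and the use of containment between queries. To our knowledge, none of these works combines near-linear size on arbitrary networks with $O(k+\log n)$ query time and a guarantee for all range queries, and none gives a matching space lower bound.

When $k=1$ and each target has a single influencer, the problem is essentially approximate range mode. Near-linear structures are known there for intervals and three-sided planar ranges [12, 13]. Range summaries [14] allow an error proportional to the number of selected points, which can far exceed the optimal influence.

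Several ingredients are classical. Enclosing a box between an inner and an outer grid box is bracketing [15]. The conditioning in Lemma 3 is in the spirit of Clarkson and Shor [16], and the perturbation model follows smoothed analysis [17]. The lower bound uses equal-volume boxes of many shapes, as Chazelle [18] does. It handles preprocessing by a tail bound and a union bound over all index strings, a method known from function inversion [19, 20].

## 3 PRELIMINARY

### 3.1 Targeted Influence

A network is a directed graph on a set $V$ of $n\ge2$ nodes, with a probability on each edge. In the independent cascade model, each edge is live independently with its probability. Let $f_t(S)$ be the probability that $t$ is reachable from $S$ along live edges. For a target set $X$ and a budget $1\le k\le n$, put

$$F_X(S)=\sum_{t\in X}f_t(S),\qquad OPT(X)=\max_{|S|\le k}F_X(S).$$

Seeds need not be targets. A random RR set of $t$ consists of the nodes that reach $t$ along live edges, so it meets $S$ with probability $f_t(S)$.

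### 3.2 Multidimensional Selection

Each node $v$ has an attribute vector $a_v\in[0,1]^d$. A query is a closed axis-parallel box $Q\subseteq[0,1]^d$, and it selects $Q(V)=\{v:a_v\in Q\}$. A nonempty selection is determined by its $2d$ extreme nodes, so there are at most $n^{2d}$ of them.

The network is fixed first and the attributes are then drawn at random. They are *uniform* if all $dn$ coordinates are independent and uniform on $[0,1]$. More generally, their joint distribution may depend on the network.

**Definition 1 (Flat Attributes).** The attributes are $\kappa$-*flat* if they have a joint density $p$ on $[0,1]^{dn}$ whose supremum on every axis-parallel segment is at most $\kappa$ times its average on that segment.

**Proposition 3.1.**

(a) If $\ln p$ is $\lambda$-Lipschitz in each coordinate, the attributes are $(1+\lambda)$-flat.

(b) For $\kappa$-flat attributes, $z$ given nodes all lie in a given box $B$ with probability at most $(\kappa^d\operatorname{vol}B)^z$.

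*Proof.* (a) On a segment of length $\ell\le1$, the ratio of the average to the maximum is at least $\frac1\ell\int_0^\ell e^{-\lambda x}dx\ge 1/(1+\lambda\ell)$.

(b) Given all the other coordinates, each coordinate has density at most $\kappa$. Apply this successively to the $dz$ coordinates concerned. ∎

**Example 2.** Uniform attributes are 1-flat. Suppose instead that an adversary who knows the network places the nodes in the cube, and that independent noise is then added, conditioned on staying in the cube. Laplace noise of scale $\sigma$ gives $\kappa=1+1/\sigma$, and Gaussian noise of standard deviation $\sigma$ gives $\kappa=1+1/\sigma^2$. The homophily model $p\propto\exp(-\sum_{\{u,v\}}w_{uv}\|a_u-a_v\|_1)$, with nonnegative weights summing to at most $\lambda$ at each node, gives $\kappa=1+\lambda$.

### 3.3 Indexes for MSTIM

**Definition 2 (Index).** A randomized builder receives the network, the attribute table and $k$, and writes a bit string called the index. A query procedure receives $Q$, has access to the index and the attribute table, and returns a set $S$ of at most $k$ nodes. The answer is $\rho$-*approximate* if $F_{Q(V)}(S)\ge\rho\cdot OPT(Q(V))$.

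The attribute table is not counted in the size. Time is measured on a word RAM with $\Theta(\log n)$-bit words and unit-cost comparisons of coordinates. Hidden constants may depend on $d$, and in Section 4 also on $\rho$.

## 4 THE SPACE COMPLEXITY OF MSTIM INDEXES

In this section, computation is unrestricted and the two procedures may share random coins. The query procedure may also read some entries of the in-neighbor lists of the network, as reverse sampling does. Call a scheme $\rho$-*valid* if, for every network and every query, its answer is $\rho$-approximate with probability at least $1/2$ over the attributes and the coins.

Fix $\rho\in(0,1]$ and an even integer $c\ge280/\rho$. Put

$$N=\lfloor n/k\rfloor,\qquad q=\lfloor (N/2)^{1/c}\rfloor,\qquad \gamma=1/(9c).$$

We assume that $N$ is sufficiently large in terms of $c$ and $d$. In particular, $(n/k)^\gamma\le\lfloor q^{1/8}\rfloor$.

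**Definition 3 (Test Family).** Let $\nu$ be a distribution on $[0,1]^d$. A family of boxes is an $(s,C)$-*test family* for $\nu$ if:

1. every box has $\nu$-measure $c/s$;
2. $\nu$-almost every point lies in exactly $C$ boxes;
3. two independent points of $\nu$, conditioned to lie in a given box of the family, lie together in another box of the family with probability at most $c^{-3}$.

Such a family has $M=Cs/c$ boxes.

**Lemma 1.** Let the attribute vectors be drawn independently from $\nu$. Suppose that $\nu$ has an $(s,C)$-test family with integers $s\le N/2$ and $C\le q^{1/8}$. Then every $\rho$-valid scheme that reads at most $k\sqrt q$ list entries per query has expected index size $\Omega(ksC\log q)$ on some network.

*Proof.* We use a random network with $k$ disjoint communities. Each has $s$ sinks and $q^c\le N/2$ sources $(j,x)$, where $j\in[q^{c-1}]$ and $x\in[q]$. Each sink $u$ draws independent uniform values $h_u(j)\in[q]$. Its $j$-th incoming edge comes from the source $(j,h_u(j))$ of its community and has probability 1. All other nodes are isolated.

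A *cell* is a pair consisting of a test box and a community. Its sinks are the sinks of that community lying in that box. Their number $Z$ has mean $c$ and variance at most $c$.

*The optimum is large.* By Chebyshev's inequality, $\Pr[Z<c/2]\le4/c$. Any $c/2$ given sinks of a community have no common in-neighbor with probability

$$(1-q^{1-c/2})^{q^{c-1}}\le e^{-q}.$$

Thus, except with probability $1/10$, some source reaches $c/2$ sinks of a given cell. Markov's inequality, applied to the number of communities where this fails, gives for every test box $Q$

$$\Pr[OPT(Q(V))\ge kc/4]\ge 4/5. \tag{1}$$

*Exceptional cells are negligible.* A cell is *regular* if $Z\le2c$ and no two of its sinks lie together in another test box. When $Z>2c$ we have $Z\le2(Z-c)^2/c$, so $\mathbb E[Z\mathbf 1_{Z>2c}]\le2$. The expected number of pairs of its sinks that share another box is at most $(c^2/2)c^{-3}=1/(2c)$. Hence

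$$\mathbb E[Z\,\mathbf 1_{\text{not regular}}]\le 2+2c\cdot\frac1{2c}=3. \tag{2}$$

Two sinks are *partners* if they share a regular cell. This relation depends only on the attributes, and two partners share exactly one cell. Each sink has at most $D=2cC\le\sqrt q$ partners.

A sink $u$ is *crowded* if, for some $j$, at least $2c$ partners $u'$ have $h_{u'}(j)=h_u(j)$. Given the attributes, this has probability at most $q^{c-1}(D/q)^{2c}\le1/q$. Therefore

$$\mathbb E[Z\,\mathbf 1_{\text{regular with a crowded sink}}]\le 4c^2/q\le1. \tag{3}$$

*A short index finds few coincidences.* Fix the attributes, the coins and an arbitrary string $w$. Run the query procedure with index $w$ on all $M$ test boxes in turn. A run that exceeds its limits or does not halt is taken to return the empty set. Reading a list entry reveals one value $h_u(j)$. In addition, whenever the answer to $Q$ contains a source $(j,x)$ whose community forms a regular cell with $Q$, reveal $h_u(j)$ for all sinks of that cell. At most $P=Mk(\sqrt q+2c)$ values are revealed.

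A newly revealed value $h_u(j)$ is a *hit* if it equals an already revealed value $h_{u'}(j)$ of a partner $u'$. Given the past, this has probability at most $D/q$. Put $H=\lceil Mk/(4c^2)\rceil$. The probability of at least $H$ hits is at most

$$\left(\frac{ePD}{qH}\right)^H\le\left(\frac{8ec^3(\sqrt q+2c)\,q^{1/8}}{q}\right)^H\le q^{-H/4}.$$

There are fewer than $2q^{H/8}$ strings of length at most $\Lambda=(H/8)\log_2q$. With probability at least $19/20$, none of them produces $H$ hits.

Now suppose that the expected index size is at most $\Lambda/10$ on every network. Then the actual index is longer than $\Lambda$ with probability at most $1/10$. So the event $\mathcal G$ that the actual index produces fewer than $H$ hits has probability at least $0.85$.

*The answers are poor.* Call a regular cell *solved* if the answer for its box contains a source adjacent to two of its sinks. The later of the two corresponding values to be revealed is a hit, and we charge the cell to that hit. A hit at an uncrowded sink is charged by fewer than $2c$ cells, since different cells supply different partners. On $\mathcal G$, there are thus at most $2c(H-1)\le Mk/(2c)$ solved cells without a crowded sink. Their sizes sum to at most $Mk$.

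An answer influences at most $k$ targets by seeding them. It influences at most $k$ more through sources with exactly one out-neighbor in the box. Every other influenced target belongs to a cell that is solved or not regular.

Let $Q$ be a uniformly random test box, and let $W$ be the influence of the answer on $Q(V)$. By (2), (3) and the preceding count,

$$\mathbb E[W\mathbf 1_{\mathcal G}]\le(2+3+1+1)k=7k.$$

Together with (1) and Markov's inequality, this shows that with probability at least $0.85-0.1-0.2>1/2$,

$$W<70k\le\rho\cdot kc/4\le\rho\cdot OPT(Q(V)).$$

This contradicts $\rho$-validity. Hence on some network the expected size exceeds $\Lambda/10=\Omega(ksC\log q)$. ∎

**Theorem 1.** Fix $d\ge1$ and $\rho\in(0,1]$. Let the attributes be uniform and let $n/k$ be sufficiently large. Every $\rho$-valid scheme that reads at most $k(n/k)^\gamma$ in-neighbor entries per query has expected index size $\Omega(n\log^d(n/k))$ bits on some network.

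*Proof.* Put $b=dc^3$, and let $\ell$ be the largest integer with $s=cb^\ell\le N/2$. Take all products of $b$-adic intervals of lengths $b^{-i_1},\dots,b^{-i_d}$ with $i_1+\dots+i_d=\ell$. Each has volume $c/s$, and almost every point lies in exactly

$$C=\binom{\ell+d-1}{d-1}=\Theta(\log^{d-1}N)$$

of them. For large $N$, this is at most $q^{1/8}$.

Boxes of the same shape have disjoint interiors. A box whose shape differs from that of $Q$ is finer than $Q$ in some coordinate. So if two random points of $Q$ share another box, then almost surely they lie in the same one of the $b$ equal slices of $Q$ in some coordinate. This has probability at most $d/b=c^{-3}$.

Lemma 1 now applies, with $ks=\Omega(n)$ and $\log q=\Omega(\log N)$. ∎

**Theorem 2.** Fix $\rho\in(0,1]$ and let $d=c^3$. There is a distribution $\nu$ on $[0,1]^d$ with the following property. If the attribute vectors are drawn independently from $\nu$ and $n/k$ is sufficiently large, every $\rho$-valid scheme that reads at most $k(n/k)^\gamma$ in-neighbor entries per query has expected index size $\Omega(n(n/k)^\gamma)$ bits on some network.

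*Proof.* We work in $[-1,1]^d$, which can be rescaled, and take coordinate indices modulo $d$. For $u\in(0,1)$, the point with parameter $u$ on segment $i$ has coordinate $i$ equal to $u$, coordinate $i+1$ equal to $u-1$, and all other coordinates zero. Let $\nu$ choose $i$ and $u$ uniformly.

Given intervals $[l_i,r_i]\subseteq[0,1]$, the box $\prod_i[l_{i-1}-1,\,r_i]$ selects exactly the parameters in $[l_i,r_i]$ on segment $i$. A query can therefore select an arbitrary interval on each segment.

Choose a prime $m$ with $N/(8c)\le m\le N/(2c)$, and cut each segment into $m$ equal parts indexed by $\mathbb Z_m$. Put $s=cm$ and $C=\lfloor q^{1/8}\rfloor$. For large $N$ we have $m>\max(d,C)$. For each $\alpha\in\mathbb Z_m$ and $\beta\in[C]$, take the box that selects part $\alpha+i\beta$ of segment $i$ for every $i$.

Each box has measure $1/m=c/s$, and almost every point lies in exactly $C$ boxes. Two points on different segments almost surely determine $(\alpha,\beta)$, and two random points of a box lie on the same segment with probability $1/d=c^{-3}$. Lemma 1 gives the bound. ∎

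## 5 THE BASIC SAMPLING ALGORITHM

Let $\epsilon\in(0,1/2)$ and $\delta=\epsilon/3$. Independently of the attributes, the builder draws a *pool* of

$$R=\lceil3(2d+5)\delta^{-2}\ln n\rceil$$

independent RR sets for each node. The pool is discarded once the index is built. Let $\hat f_t(S)$ be the fraction of the samples of $t$ that meet $S$, and put $\hat F_X=\sum_{t\in X}\hat f_t$.

The procedure Solve$(X)$ returns $X$ if $|X|\le k$. Otherwise it runs $k$ greedy steps on $\hat F_X$, breaking ties by node identifier. Since $\hat F_X$ is a coverage function, greedy attains at least $1-1/e$ of its maximum over sets of size $k$ [21].

Once the pool is fixed, **Solve$(X)$ depends only on the set $X$, and not on the attribute values of its members.** Section 6 relies on this fact.

**Lemma 2.** For every attribute table, the following holds with probability at least $1-1/(2n)$ over the pool. Let $Q$ be any query, let $X\supseteq Q(V)$, and let $S=\text{Solve}(X)$. If $|X|\le k$, or if

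$$\hat F_{Q(V)}(S)\ge(1-\delta)\hat F_X(S), \tag{4}$$

then $S$ is $(1-1/e-\epsilon)$-approximate for $Q$.

*Proof.* For a nonempty selection $Y$, put $\Gamma=\max(k,OPT(Y))$. For $|S'|\le k$, the variable $R\hat F_Y(S')$ is a sum of independent Bernoulli variables with mean at most $R\Gamma$. By Bernstein's inequality,

$$\Pr\big[|\hat F_Y(S')-F_Y(S')|>\delta\Gamma\big]\le2e^{-\delta^2R\Gamma/3}\le2n^{-(2d+5)k}.$$

There are at most $n^{2d+2k}$ pairs $(Y,S')$. So no such deviation occurs, except with probability $2n^{-3}\le1/(2n)$.

Assume this, and let $Y=Q(V)$ be nonempty. If $|X|\le k$, every target is seeded and the answer is optimal. Otherwise the maximum of $\hat F_X$ is at least $k$ and at least $OPT(Y)-\delta\Gamma$, hence at least $(1-\delta)\Gamma$. By (4),

$$F_Y(S)\ge(1-\delta)^2(1-1/e)\Gamma-\delta\Gamma\ge(1-1/e-\epsilon)\,OPT(Y).\qquad∎$$

## 6 INDEX-BASED SOLUTION FOR MSTIM

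From now on the attributes are $\kappa$-flat. In particular, all coordinates are almost surely distinct. Put

$$g=\lceil32d^2\kappa/\delta\rceil,\qquad L=\lceil\log_2(2^{d+3}\kappa^dn/k)\rceil .$$

### 6.1 Indexing for the Range Query

An interval has *scale* $i$ if its length lies in $(2^{-i-1},2^{-i}]$. A single point has infinite scale. A query is *large* if the scales of its $d$ intervals sum to less than $L$, and *small* otherwise.

#### 6.1.1 Brackets for Large Queries

For an interval $[l,r]$ of scale $i$, let $w=2^{-i}/g$ and define

$$I^-=\big[(\lfloor l/w\rfloor+1)w,\ \lfloor r/w\rfloor w\big],\qquad I^+=\big[\lfloor l/w\rfloor w,\ (\lfloor r/w\rfloor+1)w\big]\cap[0,1].$$

Then $I^-\subseteq[l,r]\subseteq I^+$ and $|I^-|\ge2^{-i-1}-2w\ge gw/4$. Consequently,

$$\text{each end piece of } I^+\setminus I^- \text{ has length at most } (4/g)\,|I^-|. \tag{5}$$

Taking products gives boxes $B^-\subseteq Q\subseteq B^+$. The scales of $Q$, together with this pair of boxes, form the *bracket* of $Q$. Scale $i$ contributes $O(g^22^i)$ pairs of intervals, so the large queries have $O(g^{2d}2^LL^{d-1})$ brackets in total.

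#### 6.1.2 Buckets for Small Queries

A *bucket* is a product of intervals $[m_j2^{-i_j},(m_j+2)2^{-i_j}]\cap[0,1]$, where $i_j\ge0$ and $0\le m_j<2^{i_j}$ are integers and $\sum_ji_j=L$. There are $O(2^LL^{d-1})$ buckets, each of volume at most $2^{d-L}$. Every small query lies in a bucket, which is found by lowering its scales until they sum to $L$.

Let $Z$ be the number of nodes in a bucket. By Proposition 3.1(b), for $z\ge k$,

$$\Pr[Z\ge z]\le\binom nz(\kappa^d2^{d-L})^z\le\left(\frac{ek}{8z}\right)^z\le2^{-z}. \tag{6}$$

Each bucket stores the list of its nodes. If $Z>k$, it also stores a table indexed by the $2d$-tuples of list positions. An entry holds Solve$(Y)$, where $Y$ consists of the listed nodes in the box whose sides pass through the $2d$ indicated nodes.

### 6.2 Indexing for the Seed Sets

Each bracket $(B^-,B^+)$ stores a *cut tree*, built by calling Grow$(B^+)$.

**Algorithm 1.** Grow$(B)$.

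1. Let $X$ be the set of nodes in $B$. Create a vertex that stores $S=\text{Solve}(X)$.
2. If $|X|\le k$, stop. Otherwise give each $t\in X$ the weight $\mu(t)=\hat f_t(S)$.
3. For each of the $2d$ sides $\xi$ of $B$:
   - Sweep $X$ inwards from side $\xi$. Let $t_\xi$ be the first node at which the swept weight, including that of $t_\xi$, exceeds $\delta\mu(X)/(2d)$.
   - If $t_\xi$ lies strictly beyond side $\xi$ of $B^-$, store $t_\xi$ as a *cut node*. Let $B_\xi$ be the part of $B$ strictly on the inner side of $t_\xi$, and create child $\xi$ by Grow$(B_\xi)$.

Every box in the tree lies between $B^-$ and $B^+$. The recursion ends because a child has fewer nodes than its parent.

In Example 1, the sweep from the upper age limit stops at a follower of the cached seed. If that follower lies beyond the inner box, the child computes new seeds for the range below that follower. The new seeds may suffer from the same accident, but the next lemma shows that this rarely goes on for long.

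**Lemma 3.** Fix the pool and a bracket, and condition on the set of nodes in $B^+$. The expected number of vertices at depth $j$ of the cut tree is at most $2^{-j}$. In particular, the expected number of vertices is at most 2.

*Proof.* Address each vertex by the sequence of sides on its path from the root. Fix an address $\pi$ and a set $X\subseteq V$. Let $\mathcal E$ be the event that vertex $\pi$ exists and has node set $X$. Fix also the attributes of all nodes outside $X$.

We claim that if some placement of $X$ gives $\mathcal E$, with box $B$ at vertex $\pi$, then the placements giving $\mathcal E$ are exactly those that put all of $X$ in $B$, and they all produce the same box $B$.

First take two placements that both give $\mathcal E$. They have the same node set at the root, namely $X$ together with the other nodes in $B^+$. So they have the same seeds and weights there. Under either placement, the sweep that creates the next vertex on the path meets only nodes outside $X$, because swept nodes are removed and $X$ survives. The two sweeps therefore stop at the same node and produce the same child box and node set. By induction along the path, both placements produce the same box at $\pi$, and this box contains $X$.

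Conversely, start from a placement giving $\mathcal E$ and move the nodes of $X$ arbitrarily inside $B$. They remain in $B^+$ and strictly on the inner side of every cut along the path. By the same induction, no node set, weight or cut on the path changes, so $\mathcal E$ still holds. This proves the claim.

Now condition on $\mathcal E$ and on the attributes outside $X$. This determines $B$ and the node set at the root. If $|X|\le k$, there are no children. Otherwise it also determines the weights $\mu$ at $\pi$.

Fix a side $\xi$ and a node $t\in X$, and condition further on all coordinates except the coordinate of $t$ perpendicular to $\xi$. By the claim, this last coordinate ranges over the whole corresponding interval of $B$, with density proportional to $p$. By flatness and (5), $t$ lies beyond side $\xi$ of $B^-$ with probability at most $4\kappa/g$.

Hence the expected weight beyond that side is at most $(4\kappa/g)\mu(X)$. Child $\xi$ exists only if this weight exceeds $\delta\mu(X)/(2d)$. By Markov's inequality, this has conditional probability at most

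$$\frac{8d\kappa}{g\delta}\le\frac1{4d}.$$

So each of the $(2d)^j$ addresses of length $j$ is present with probability at most $(4d)^{-j}$. ∎

### 6.3 The Query Algorithm

**Algorithm 2.** Answer$(Q)$.

1. If $Q$ is small, scan a bucket containing it to obtain $Y=Q(V)$. Return $Y$ if $|Y|\le k$. Otherwise return the table entry indexed by the $2d$ extreme nodes of $Y$.
2. If $Q$ is large, start at the root of the cut tree of its bracket. While the current vertex has a cut node $t_\xi$ strictly beyond side $\xi$ of $Q$, move to child $\xi$. Return the seeds stored at the last vertex.

**Theorem 3.** Fix $d$. Consider any independent cascade network and any budget $k$. Let the attributes be $\kappa$-flat and let $\epsilon\in(0,1/2)$, where $\kappa,1/\epsilon\le n$. There is an index with the following properties.

(a) With probability at least $1-1/n$, every query receives a $(1-1/e-\epsilon)$-approximate answer in $O(k+\log n)$ time, without access to the network.

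(b) Its expected size is $O(\kappa^{3d}\epsilon^{-2d}\,n\log^d(2\kappa n/k))$ bits.

(c) Its expected construction time is $(\kappa\epsilon^{-1}\log n)^{O(d)}$ times the expected time needed to draw the pool.

*Proof.* (a) Assume the event of Lemma 2. For a small query, the bounding box of $Y$ selects exactly $Y$. The answer is therefore Solve$(Y)$, and Lemma 2 applies with $X=Y$.

For a large query, each step of the descent preserves $Q\subseteq B$. Consider the last vertex, with node set $X$. If $|X|\le k$, Lemma 2 applies at once. Otherwise take any side $\xi$.

- If child $\xi$ exists, then $t_\xi$ is not beyond side $\xi$ of $Q$, since the descent has stopped.
- If child $\xi$ does not exist, then $t_\xi$ is not beyond side $\xi$ of $B^-$, and $B^-\subseteq Q$.

In both cases, the nodes of $X$ beyond side $\xi$ of $Q$ were swept strictly before $t_\xi$. Their weight is at most $\delta\mu(X)/(2d)$. Summing over the sides gives $\mu(Q(V))\ge(1-\delta)\mu(X)$, which is (4).

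There are $n^{O(d)}$ brackets and buckets. By Lemma 3 and (6), there is $J=O(\log n)$ such that, except with probability $1/(2n)$, all trees have depth less than $J$ and all buckets have fewer than $k+J$ nodes. If this fails, the builder stops and outputs an empty index.

Brackets and buckets are kept in arrays addressed by scales and grid positions, which can be computed in $O(\log n)$ time. The descent or scan, together with decoding the answer, takes $O(k+\log n)$ time.

(b) A set of at most $k$ identifiers can be stored in $O(k\log(2n/k))$ bits and decoded in $O(k)$ time. To do so, split the identifiers into $k$ blocks, and write the block counts in unary and the offsets in binary. The stopping rule keeps the number of records polynomial in $n$. Each pointer or cut node therefore takes $O(\log n)=O(k\log(2n/k))$ bits.

By Lemma 3, a bracket stores at most two seed sets in expectation. By (6), the list and table of a bucket amount in expectation to

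$$O\Big(1+\sum_{z>k}z^{2d}2^{-z}\Big)=O(1)$$

such sets. The expected size is thus $O(g^{2d}2^LL^{d-1}\cdot k\log(2n/k))$ bits. Substituting $g$ and $L$ gives (b).

(c) Up to a logarithmic factor, a call of Solve and the subsequent sweeps take time proportional to the total size of the samples of $X$. It suffices to bound, for a fixed pool, the expected number of calls in which a given node $t$ takes part.

The node lies in the outer boxes of $O(g^{2d}L^d)$ brackets, which can be listed directly. By Lemma 3, each causes at most two calls in expectation. For a given bucket and $z>k$, the calculation in (6) gives

$$\Pr[t\text{ is in the bucket and }Z\ge z]\le\kappa^d2^{d-L}2^{-(z-1)}.$$

So all bucket tables together involve $t$ in $O(\kappa^dL^{d-1})$ calls in expectation. The remaining work is proportional to the size of the index, and the pool has at least $n$ entries. ∎

**Corollary 1.** Fix $d\ge1$ and $\rho\in(0,1)$. For uniform attributes and sufficiently large $n/k$, the smallest worst-case expected size of a $\rho$-valid index in the sense of Definition 2 is $\Theta(n\log^d(n/k))$ bits. For $\rho<1-1/e$, this size is attained in expected polynomial construction time.

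*Proof.* Theorem 1 gives the lower bound. Theorem 3 with $\kappa=1$ gives the upper bound for $\rho<1-1/e$. For larger $\rho$, let Solve maximize $\hat F_X$ exhaustively, with ties broken by identifiers. Lemma 2 then gives ratio $1-\epsilon$, and Lemma 3 is unchanged. ∎

**Corollary 2.** Under the assumptions of Theorem 3, let $0<\tau\le1$. With probability at least $1-1/n$, all queries of volume at least $\tau$ can be answered with ratio $1-1/e-\epsilon$ from a collection of seed sets of expected cardinality

$$O\big((\kappa/\epsilon)^{2d}\,\tau^{-1}\log^{d-1}(2/\tau)\big).$$

*Proof.* The scales of such a query sum to at most $\log_2(1/\tau)$. Build cut trees for exactly the brackets with this property. The count in Section 6.1.1 and Lemma 3 bound the number of seed sets, and the proof of Theorem 3(a) gives the ratio. ∎

## 7 CONCLUSION

For a fixed number of uniform attributes and sufficiently large $n/k$, an MSTIM index needs $\Theta(n\log^d(n/k))$ bits in the worst case over networks, for every fixed ratio strictly between 0 and 1. At this size, the ratio $1-1/e-\epsilon$ is available with high probability for all range queries in $O(k+\log n)$ time, and no RR sample has to be kept. Flat dependence between the attributes and the network costs a factor polynomial in $\kappa$, while unrestricted correlation among sufficiently many attributes rules out near-linear size.

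The results are asymptotic, and no experiments are reported. The factor $g^{2d}$ is large for practical values of $d$ and $\epsilon$. The optimal dependence on $\epsilon$ and $\kappa$ remains open, as does the treatment of set-valued predicates on large categorical domains.
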